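# The Dimension of Process Equivalences on Countable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defining formula for a process equivalence is a single modal fixpoint formula that holds for exactly the equivalent pairs of processes. The logic proposed for this purpose by Lange, Lozes and Vargas Guzmán has two resources: its dimension, which is the number of processes tracked at once, and the order of its functions.

We show that on countable transition systems no order makes up for a missing dimension. Bisimilarity and simulation are not definable in dimension one, that is, in the higher-order fixpoint logic HFL. For every $k$, both $k$-pebble simulation and a $k$-fold version of possible-futures equivalence need dimension exactly $k+1$, in the logic with the usual substitution operator. Together with known complexity bounds, this determines all inclusions between fragments of fixed order and dimension on countable systems. On these systems, possible-worlds and infinite-trace equivalence have no defining formula at all. Our counterexamples are infinitely branching. For the dimension hierarchy this is unavoidable: on finitely branching systems, two additional orders reduce any dimension to one.

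## 1 Introduction

The linear-time branching-time spectrum [5] collects many ways of saying that two processes behave alike. Lange, Lozes and Vargas Guzmán [10] proposed to treat them uniformly through *defining formulas*. An equivalence is written down once as a formula, and checking it becomes an instance of model checking. Their logic, now called PHFL, combines the higher-dimensional $\mu$-calculus [12], whose formulas speak about $d$-tuples of processes, with HFL [17], whose formulas may denote functions of any order.

This raises two questions, both touched on in [10]. Are both ingredients needed? The authors saw no evident translation of the higher-dimensional $\mu$-calculus into HFL, but did not rule one out. And are the two together enough? They expected further equivalences, possible worlds among them, to be easy to define.

Two techniques are available for separating fragments of this logic. The first is *complexity*. On finite systems, order $o$ captures the bisimulation-invariant part of $o$-fold exponential time [12, 9, 2]. This separates orders, but it cannot keep a polynomial-time relation such as bisimilarity out of HFL. The second is *diagonalisation*, by which Lange [8] showed that dimension adds power at order 0 within each level of fixpoint alternation. Neither gives a bound on dimension that holds for all orders.

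In this paper we prove such bounds, and we answer both questions for countable systems.

- We determine the least dimension of every equivalence given a defining formula in [10]. The six decorated-trace equivalences have dimension 1. The other six, including bisimilarity, have dimension 2 whatever order is allowed.
- Every higher dimension is needed as well. It is needed by the pebble simulations of Etessami [4], and by a family of equivalences between possible futures and bisimilarity.
- Order $o$ and dimension $d$ can be translated into order $o'$ and dimension $d'$ if and only if $o\le o'$ and $d\le d'$.
- Possible-worlds and infinite-trace equivalence are not definable in any order and dimension.

The lower bounds on dimension, and the last result, use infinite branching and say nothing about finite systems. We also show that on finitely branching systems the whole logic translates into HFL.

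The main tool is a pebble game that is sound for all orders at once. We give certain states a *name*, which is a countable set of random infinite words. Two components of a tuple can compare names, so equality of named states becomes definable. Yet no formula can single out one name, and we prove that a formula of dimension $d$ learns no more than a player with $d$ pebbles. Using sets of generic reals as indistinguishable objects is an idea of Cohen [3]. Evaluating formulas in a measure algebra goes back to Scott and Solovay [13, 15], and our extension properties are of the kind familiar from finite-variable logic [7]. No knowledge of forcing is needed below.

Sect. 2 introduces the relations we study, and Sect. 3 presents the logic with an algebraic semantics. Sect. 4 gives the upper bounds. Sect. 5 develops the pebble game, and Sect. 6 derives the lower bounds. Sect. 7 lists some remaining questions. The standard equivalences are recalled in an appendix.

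## 2 Process Equivalences

Fix a finite set $\mathit{Act}$ of actions containing two distinct actions $a,b$. A *labeled transition system* (LTS) has a set $S$ of states, also called processes, and a relation $\xrightarrow{c}$ on $S$ for each action $c$. These relations extend to words as usual. We write $T(P)$ for the set of finite traces of $P$.

Besides the relations in the appendix, we use two families indexed by $k\ge1$.

**$k$-Pebble simulation** [4]. Consider pairs $(P,M)$ where $M$ is a set of states with $1\le|M|\le k$. Let $\preceq_k$ be the largest relation on such pairs with the following property: if $P\preceq_k M$ and $P\xrightarrow{c}P'$, then $P'\preceq_k M'$ for some set $M'$ of $c$-successors of members of $M$. We write $P\preceq_kQ$ for $P\preceq_k\{Q\}$. *Mutual* $k$-pebble simulation means $P\preceq_kQ$ and $Q\preceq_kP$. For $k=1$ these are the simulation preorder and simulation equivalence. For larger $k$ they need not be transitive.

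**$k$-Fold possible futures.** A *$k$-fold future* of $P$ is a tuple $(t,(t_1,L_1),\dots,(t_k,L_k))$ for which there are states $P',P_1,\dots,P_k$ with
$$P\xrightarrow{t}P',\qquad P'\xrightarrow{t_i}P_i,\qquad T(P_i)=L_i\qquad(1\le i\le k).$$
Two processes are *$k$-fold possible-futures equivalent* if they have the same $k$-fold futures. This is an equivalence relation containing bisimilarity. For $k=1$ it is possible-futures equivalence.

The table summarises our results for countable LTS. The lower bounds on dimension hold for all orders.

| relation | least dimension | sufficient order |
|---|---|---|
| trace, completed trace, failures, readiness, failure trace, ready trace | 1 | 1 |
| simulation, completed, ready and 2-nested simulation, bisimilarity | 2 | 0 |
| possible futures | 2 | 2 |
| $k$-fold possible futures | $k+1$ | 2 |
| (mutual) $k$-pebble simulation | $k+1$ | 0 |
| possible worlds, infinite traces | not definable | – |

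## 3 The Logic and Its Algebraic Semantics

### 3.1 Syntax and Semantics

Types, and formulas of dimension $d$, are given by
$$\tau::=\mathsf{Pr}\mid\tau^v\to\tau,$$
$$\Phi::=\top\mid\neg\Phi\mid\Phi\wedge\Phi\mid\langle c\rangle_i\Phi\mid\{\sigma\}\Phi\mid x\mid\lambda x^v{:}\tau.\Phi\mid\Phi\,\Phi\mid\mu x{:}\tau.\Phi .$$
Here $c$ ranges over a finite set of actions, $1\le i\le d$, and $\sigma$ maps $\{1,\dots,d\}$ to itself. The variance $v\in\{+,-,\pm\}$ stands for monotone, antitone or arbitrary. The first five constructs act on the type $\mathsf{Pr}$, and we call them *basic operations*. We use the type system of [10]. It ensures that each abstraction has its declared variance and that the body of each fixpoint is monotone. The connectives $\vee,\Leftrightarrow,[c]_i,\nu$ are derived as usual.

The substitution operator $\{\sigma\}$ is typed like a modality. It is absent from the conference version of [10], but standard elsewhere [12, 2]. Allowing it only strengthens our lower bounds.

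The type $\mathsf{Pr}$ has order 0, and $\mathrm{ord}(\tau^v\to\tau')=\max(\mathrm{ord}(\tau)+1,\mathrm{ord}(\tau'))$. The fragment $\mathrm{PHFL}^o_d$ consists of the closed formulas of type $\mathsf{Pr}$ and dimension $d$ whose subformulas have types of order at most $o$. We put $\mathrm{PHFL}_d=\bigcup_o\mathrm{PHFL}^o_d$. Thus $\mathrm{PHFL}_1$ is HFL.

We need to interpret formulas in more structures than LTS. An *algebra* of dimension $d$ is a complete Boolean algebra $B$ with monotone maps $\langle c\rangle_i$ and $\{\sigma\}$ from $B$ to $B$. Put $[\![\mathsf{Pr}]\!]^B=B$. Let $[\![\tau^v\to\tau']\!]^B$ consist of all functions of variance $v$ from $[\![\tau]\!]^B$ to $[\![\tau']\!]^B$. These are complete lattices with pointwise joins.

The value $[\![\Phi]\!]^B_\eta$ under an environment $\eta$ is defined in the evident way, with $\mu$ denoting least fixpoints. The *approximants* of a monotone function $F$ are
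$$F^\alpha=\bigvee_{\beta<\alpha}F(F^\beta).$$
They increase with the ordinal $\alpha$ and eventually equal the least fixpoint of $F$.

An LTS gives the algebra $2^{S^d}$. A tuple $\bar s$ belongs to $\langle c\rangle_iX$ if $\bar s[i\mapsto s']\in X$ for some $s_i\xrightarrow{c}s'$. It belongs to $\{\sigma\}X$ if $\bar s\sigma:=(s_{\sigma(1)},\dots,s_{\sigma(d)})\in X$. This is the ordinary semantics, written $\bar s\models\Phi$. For a single state, $s\models\Phi$ means $(s,\dots,s)\models\Phi$.

To speak about pairs in every dimension, including 1, we reserve two actions $\mathsf l,\mathsf r\notin\mathit{Act}$. We say that $\Phi$ *defines* a relation $\mathcal R$ on a class of LTS if, for all processes $P,Q$ over $\mathit{Act}$ in that class,
$$P\mathrel{\mathcal R}Q\iff \mathsf l.P+\mathsf r.Q\models\Phi .$$
Here $\mathsf l.P+\mathsf r.Q$ is a state with exactly these two transitions. Its representation is immaterial because the logic is bisimulation-invariant [2, Prop. 1]. If $\Phi$ characterises $\mathcal R$ on pairs in the sense of [10], then $\langle\mathsf l\rangle_1\langle\mathsf r\rangle_2\Phi$ defines it. So our lower bounds apply to that notion too.

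### 3.2 Comparing Interpretations

All our comparisons rest on one logical-relations argument [16]. Fixpoint iterations may be uncountably long, whereas we can discard only countably many null sets. We therefore state the argument for structures that need contain only part of the semantics.

A *frame* consists of

- sets $D_\tau$, with basic operations on $D_{\mathsf{Pr}}$ and application maps $D_{\tau^v\to\tau'}\times D_\tau\to D_{\tau'}$;
- a well-ordered set $O$, with an element $F^\alpha\in D_\tau$ for all $F\in D_{\tau^+\to\tau}$ and $\alpha\in O$;
- a value $|\Phi|_\eta\in D_\tau$ for each well-typed $\Phi$ of type $\tau$ and each environment $\eta$ into these sets.

We require that values commute with the basic operations and with application, that $|x|_\eta=\eta(x)$, and that $|\lambda x.\Phi|_\eta\,e=|\Phi|_{\eta[x\mapsto e]}$. For $F=|\lambda x^+.\Phi|_\eta$ we also require some $\alpha\in O$ with
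$$|\mu x.\Phi|_\eta=F^\alpha=F\,F^\alpha .$$
Every algebra has a *full frame*, made of its type domains, its true approximants and values, and a sufficiently large ordinal $O$.

A relation $R\subseteq D_{\mathsf{Pr}}\times B$ between a frame and an algebra is *faithful* if the following hold.

1. The basic operations preserve $R$.
2. For each $e$, the set $\{g: e\mathrel Rg\}$ is closed under non-empty joins.
3. Let $\bar e$ be a list of arguments with $F^\alpha\bar e\in D_{\mathsf{Pr}}$. If $(F\,F^\beta)\,\bar e\mathrel Rg_\beta$ for all $\beta<\alpha$ in $O$, then $F^\alpha\bar e\mathrel R\bigvee_{\beta<\alpha}g_\beta$.

**Lemma 1.** *If $R$ is faithful, then $|\Phi|\mathrel R[\![\Phi]\!]^B$ for every $\Phi\in\mathrm{PHFL}_d$.*

*Proof.* Extend $R$ to function types: $e\mathrel Rg$ holds if $e\,e'\mathrel Rg(g')$ whenever $e'\mathrel Rg'$. Since joins are pointwise, condition 2 holds at all types. For the same reason, condition 3 gives

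$(*)$ if $F\,F^\beta\mathrel Rg_\beta$ for all $\beta<\alpha$, then $F^\alpha\mathrel R\bigvee_{\beta<\alpha}g_\beta$.

We show by induction on $\Phi$ that related environments give related values. Variables, basic operations, application and abstraction are immediate.

For $\mu x.\Phi$, let $F$ and $G$ be the values of $\lambda x^+.\Phi$ in the frame and in $B$. The induction hypothesis gives $F\mathrel RG$. Identify $O$ with an ordinal. By $(*)$ and transfinite induction, $F^\alpha\mathrel RG^\alpha$ for all $\alpha\in O$.

Choose $\alpha$ such that the value of $\mu x.\Phi$ in the frame is $e=F^\alpha=F\,e$. The iteration of $G$ need not have stopped at $\alpha$. However, for $\gamma>\alpha$ we have $G^\gamma=\bigvee_{\alpha\le\beta<\gamma}G(G^\beta)$. Moreover, $e\mathrel RG^\beta$ implies $e=F\,e\mathrel RG(G^\beta)$. By condition 2 and a second transfinite induction, $e\mathrel RG^\gamma$ for all $\gamma\ge\alpha$. For large $\gamma$, this $G^\gamma$ is the least fixpoint of $G$. ∎

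**Corollary 2.** *Let $B,B'$ be algebras, and let $R\subseteq B\times B'$ be closed under the basic operations and under arbitrary joins, taken componentwise. Then $[\![\Phi]\!]^B\mathrel R[\![\Phi]\!]^{B'}$ for every $\Phi\in\mathrm{PHFL}_d$.*

*Proof.* The relation is faithful on the full frame of $B$. ∎

Say that an algebra has *countable joins* if the join of every family equals the join of some countable subfamily.

**Lemma 3.** *If $B$ has countable joins, then its full frame restricts to a frame with countable $D_\tau$ and $O$ in which, for all $F,\alpha,\bar e$ as in condition 3,*
$$F^\alpha\bar e=\bigvee_{\beta\in O,\ \beta<\alpha}F(F^\beta)\,\bar e .\tag{1}$$

*Proof.* Start with empty sets and repeat the following steps $\omega$ times, using the elements and ordinals collected so far.

- Add the values of all formulas under all environments. This covers application and the basic operations.
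- For each $F$, add an ordinal at which its iteration has stopped.
- For each $F$ and $\alpha$, add $F^\alpha$.
- For each $F,\alpha,\bar e$, add countably many $\beta<\alpha$ for which the elements $F(F^\beta)\,\bar e$ have join $F^\alpha\bar e$.

Each round adds countably many objects, and the union is a frame. The right-hand side of (1) lies between the chosen countable join and the join over all $\beta<\alpha$. Both equal $F^\alpha\bar e$. ∎

## 4 Defining Formulas of Low Dimension

### 4.1 Arbitrary Systems

The five equivalences in the second row of the table are defined in $\mathrm{PHFL}^0_2$ in [10, Sect. 4]. The other upper bounds are as follows.

**Proposition 4.** *On all LTS:*

1. *the six decorated-trace equivalences are definable in $\mathrm{PHFL}^1_1$;*
2. *$k$-pebble simulation and its mutual version are definable in $\mathrm{PHFL}^0_{k+1}$;*
3. *$k$-fold possible-futures equivalence is definable in $\mathrm{PHFL}^2_{k+1}$.*

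*Proof.* (1) Each of these equivalences is agreement on the formulas generated from a finite set $\mathsf{Pred}$ by a finite set $\mathsf{Mod}$ of operators $\Psi(X)$; see the appendix. So it is defined by
$$\bigwedge_{\Phi\in\mathsf{Pred}}\neg\Big(\mu F.\lambda X^\pm.\ \neg(\langle\mathsf l\rangle X\Leftrightarrow\langle\mathsf r\rangle X)\vee\bigvee_{\Psi\in\mathsf{Mod}}F\,\Psi(X)\Big)\,\Phi .$$

(2) Put $d=k+1$. Let $\sigma$ range over the maps that fix $d$ and send $\{1,\dots,k\}$ into itself. The formula
$$\nu X.\bigwedge_{c\in\mathit{Act}}[c]_d\bigvee_\sigma\{\sigma\}\langle c\rangle_1\cdots\langle c\rangle_kX$$
transcribes the definition of $\preceq_k$. It holds at $(Q_1,\dots,Q_k,P)$ exactly if $P\preceq_k\{Q_1,\dots,Q_k\}$. A prefix of $\mathsf l$- and $\mathsf r$-modalities puts the components in place.

(3) Again put $d=k+1$. We quantify over words as in the possible-futures formula of [10]. For variables $G,H$ of type $\mathsf{Pr}^+\to\mathsf{Pr}$, let
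$$\exists_i(G,H).\Psi\ :=\ \Big(\mu\mathcal F.\lambda G^\pm.\lambda H^\pm.\ \Psi\vee\bigvee_{c\in\mathit{Act}}\mathcal F\,(\langle c\rangle_i\circ G)\,([c]_d\circ H)\Big)\ \mathrm{id}\ \mathrm{id}.$$
This is the disjunction, over all words $t$, of $\Psi$ with $G=\langle t\rangle_i$ and $H=[t]_d$. Hence $\Delta_i:=\exists_i(G,H).(G\top\Leftrightarrow H\bot)$ says that components $i$ and $d$ have different traces.

Let $\sigma$ fix $d$ and send $1,\dots,k$ to 1. Consider
$$\exists_1(G_0,H_0).\exists_1(G_1,H_1)\cdots\exists_k(G_k,H_k).\ (G_0\circ\{\sigma\}\circ G_1\circ\dots\circ G_k\circ H_0)\bigvee_{i\le k}H_i\,\Delta_i .$$
At $(P,\dots,P,Q)$ this says that some $k$-fold future of $P$ is not one of $Q$. Negate it, and conjoin the version with $P$ and $Q$ exchanged. ∎

### 4.2 Finitely Branching Systems

Under finite branching, order does replace dimension. We represent a state $s$ by a function that reports, at the root, whether $s$ belongs to its argument. Quantification is by enumeration inside a fixpoint, as in [9, 2].

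**Theorem 5.** *Fix a finite set of actions. For every $\Phi\in\mathrm{PHFL}^o_d$ there is a formula in $\mathrm{PHFL}^{o+2}_1$ that holds at the same states of every finitely branching LTS.*

*Proof.* Let $\mathsf{Pt}=\mathsf{Pr}^\pm\to\mathsf{Pr}$. In the formulas below, abstractions without an annotation have variance $\pm$. Given an LTS, let $\mathcal H$ be the least family of sets of states that contains $S$ and is closed under complement, intersection and all $\langle c\rangle$. Put
$$\mathsf{Ex}:=\mu E.\lambda K^+{:}\mathsf{Pt}.\ K\top\vee E(\lambda Y.K(\neg Y))\vee E(\lambda Y.E(\lambda Y'.K(Y\wedge Y')))\vee\bigvee_cE(\lambda Y.K(\langle c\rangle Y)).$$
Then $\mathsf{Ex}\,K=\bigcup_{Y\in\mathcal H}K(Y)$. Indeed, the right-hand side is a fixpoint of the defining equation. Conversely, $K(Y)\subseteq\mathsf{Ex}\,K$ holds for all $K$ by induction on the construction of $Y$.

For $g$ of type $\mathsf{Pt}$, abbreviate
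$$g^{c,Z}:=\lambda Y.\,g(\langle c\rangle(Z\wedge Y)),\qquad\mathsf{Point}(g):=\neg\mathsf{Ex}(\lambda Y.\ gY\Leftrightarrow g(\neg Y)).$$
The translation $\Phi\mapsto\Phi^*$ replaces $\mathsf{Pr}$ by the type $\mathsf{Rel}=\mathsf{Pt}^\pm\to\dots\to\mathsf{Pt}^\pm\to\mathsf{Pr}$ with $d$ arguments. It commutes with variables, abstraction, application and $\mu$. On the basic operations it is
$$\top^*=\lambda\bar g.\top,\qquad(\neg\Psi)^*=\lambda\bar g.\neg(\Psi^*\bar g),\qquad(\Psi\wedge\Psi')^*=\lambda\bar g.\ \Psi^*\bar g\wedge\Psi'^*\bar g,$$
$$(\{\sigma\}\Psi)^*=\lambda\bar g.\ \Psi^*(\bar g\sigma),\qquad(\langle c\rangle_i\Psi)^*=\lambda\bar g.\ \mathsf{Ex}\big(\lambda Z.\ \mathsf{Point}(g_i^{c,Z})\wedge\Psi^*\,\bar g[i\mapsto g_i^{c,Z}]\big).$$
The result is well-typed and has order at most $o+2$. These clauses make $B=[\![\mathsf{Rel}]\!]$ an algebra of dimension $d$, and the ordinary value of $\Phi^*$ is $[\![\Phi]\!]^B$.

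Fix a state $s_0$ of a finitely branching LTS. Say that $g$ *points to* $s$ if $s_0\in g(Y)\Leftrightarrow s\in Y$ for all $Y\in\mathcal H$. Relate $X\subseteq S^d$ to $f\in B$ if
$$\bar s\in X\iff s_0\in f(\bar g)\qquad\text{whenever each }g_i\text{ points to }s_i .$$
This relation is clearly closed under the Boolean operations, $\{\sigma\}$ and arbitrary joins.

For $\langle c\rangle_i$, let $g$ point to $s$ and let $Z\in\mathcal H$. Then $\mathsf{Point}(g^{c,Z})$ holds at $s_0$ exactly if $s$ has $c$-successors in $Z$ and no member of $\mathcal H$ separates two of them. In that case $g^{c,Z}$ points to each of them. Conversely, let $s\xrightarrow{c}s'$. By finite branching, some $Z\in\mathcal H$ contains $s'$ and excludes every $c$-successor that $\mathcal H$ separates from $s'$. So the pointers $g^{c,Z}$ that pass the test all point to $c$-successors of $s$, and every such successor has one. This gives closure under $\langle c\rangle_i$.

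The identity points to $s_0$. By Corollary 2, $s_0\models\Phi$ if and only if $s_0\models\Phi^*\,\mathrm{id}\cdots\mathrm{id}$. ∎

## 5 A Pebble Game for All Orders

### 5.1 Random Systems

A *random LTS* consists of a countable set $S$, a probability space $\Omega$, and an event $[s\xrightarrow{c}s']$ for each possible transition. Each $\omega\in\Omega$ determines an LTS $\mathcal T_\omega$ on $S$.

Let $\mathbb M$ be the algebra of events modulo null sets. It is a complete Boolean algebra in which every join is attained by a countable subfamily, and the join of a countable family is its union. Give $B=\mathbb M^{S^d}$ the pointwise Boolean operations together with
$$(\{\sigma\}f)(\bar s)=f(\bar s\sigma),\qquad(\langle c\rangle_if)(\bar s)=\bigvee_{s'\in S}[s_i\xrightarrow{c}s']\wedge f(\bar s[i\mapsto s']).$$
We call $B$ the algebra of the random LTS. It has countable joins because $S^d$ is countable.

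**Lemma 6.** *For all $\Phi\in\mathrm{PHFL}_d$ and $\bar s\in S^d$, the set $\{\omega:\mathcal T_\omega,\bar s\models\Phi\}$ equals $[\![\Phi]\!]^B(\bar s)$ up to a null set.*

*Proof.* Take the countable frame of Lemma 3. Choose a representative event for each $f(\bar s)$ with $f\in D_{\mathsf{Pr}}$, and put $h_\omega(f)=\{\bar s:\omega\in f(\bar s)\}$.

Consider the requirements that $h_\omega$ commute with the basic operations and turn each join (1) into a union. There are countably many of them. Each holds at each $\bar s$ for almost all $\omega$, since it involves only countable Boolean operations. So for almost all $\omega$ they hold together, and then the graph of $h_\omega$ is faithful. By Lemma 1, $h_\omega([\![\Phi]\!]^B)$ is the set of tuples satisfying $\Phi$ in $\mathcal T_\omega$. ∎

### 5.2 Random Names

A *marked LTS* $\mathcal G$ is a countable LTS with a set $N$ of marked states that have no outgoing transitions. For $v\in N$ and $j\in\mathbb N$, choose a word $x_{v,j}\in\{a,b\}^\omega$, with all letters drawn by independent fair coin tosses. The random LTS $\mathcal G^x$ extends $\mathcal G$ by states $(v,j,m)$ and transitions
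$$v\xrightarrow{a}(v,j,0),\qquad(v,j,m)\xrightarrow{x_{v,j}(m)}(v,j,m+1)\qquad(j,m\in\mathbb N).$$
We call $\{(v,j,m):m\in\mathbb N\}$ the *ray* $(v,j)$.

Almost surely $x$ is *typical*, by which we mean two things: the words $x_{v,j}$ are pairwise distinct, and for each $v$ every finite word over $\{a,b\}$ is a prefix of some $x_{v,j}$. For typical $x$, equality of two marked components $i\ne l$ is expressed by
$$\mathsf{eq}_{i,l}:=\langle a\rangle_i\langle a\rangle_l\ \nu X.\ \langle a\rangle_i\langle a\rangle_lX\vee\langle b\rangle_i\langle b\rangle_lX .$$

We describe the pebble game by its winning strategies. A *$d$-bisimulation* between marked LTS $\mathcal G,\mathcal G'$ is a relation $Z$ between their $d$-tuples such that $\bar u\mathrel Z\bar u'$ implies the following.

- Each $u_i$ is marked if and only if $u'_i$ is. For marked components, $u_i=u_l$ if and only if $u'_i=u'_l$.
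- We have $\bar u\sigma\mathrel Z\bar u'\sigma$ for all $\sigma$.
- Every $u_i\xrightarrow{c}w$ is answered by some $u'_i\xrightarrow{c}w'$ with $\bar u[i\mapsto w]\mathrel Z\bar u'[i\mapsto w']$, and vice versa.

**Theorem 7.** *Let $Z$ be a $d$-bisimulation between marked LTS $\mathcal G$ and $\mathcal G'$, and let $\bar u\mathrel Z\bar u'$. For every $\Phi\in\mathrm{PHFL}_d$, the probabilities of $\mathcal G^x,\bar u\models\Phi$ and of $\mathcal G'^{x'},\bar u'\models\Phi$ are both 0 or both 1.*

*Proof.* The *base* of a state $(v,j,m)$ is $v$, and a state of $\mathcal G$ is its own base. Tuples $\bar s$ of $\mathcal G^x$ and $\bar s'$ of $\mathcal G'^{x'}$ *match* if

- their tuples of bases are related by $Z$;
- $s_i$ lies on a ray exactly if $s'_i$ does, and then at the same position $m$;
- $s_i,s_l$ lie on a common ray exactly if $s'_i,s'_l$ do.

Matching does not depend on $x$ or $x'$.

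Let $\mathcal W=(\{a,b\}^\omega\cup\{*\})^d$. Define the random element $W(\bar s)$ of $\mathcal W$ as follows. Its $i$-th entry is $x_{v,j}$ if $s_i$ lies on the ray $(v,j)$, and is $*$ otherwise. Define $W'(\bar s')$ likewise. For matching tuples, $W(\bar s)$ and $W'(\bar s')$ have the same distribution.

Let $B,B'$ be the algebras of the two random LTS. Put $f\mathrel Rf'$ if every matching pair $\bar s,\bar s'$ has a *witness*, that is, a Borel set $E\subseteq\mathcal W$ with
$$f(\bar s)=[W(\bar s)\in E]\qquad\text{and}\qquad f'(\bar s')=[W'(\bar s')\in E].$$
Either equation determines $E$ up to a null set of the common distribution. We verify the hypothesis of Corollary 2.

Closure under $\top,\neg,\wedge$ is clear. For an arbitrary join, fix a matching pair. Choose one countable subfamily that attains the join at both $\bar s$ and $\bar s'$. The union of its witnesses is a witness.

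For $\{\sigma\}$, the tuples $\bar s\sigma$ and $\bar s'\sigma$ match, and $W(\bar s\sigma)=W(\bar s)\sigma$. If $E$ is their witness, take $\{w:w\sigma\in E\}$.

For $\langle c\rangle_i$, let $f\mathrel Rf'$ and let $\bar s,\bar s'$ match. There are three cases.

*Case 1: $s_i$ is an unmarked state of $\mathcal G$.* Consider all pairs of $c$-successors of $s_i$ and $s'_i$ for which the updated tuples match. Since $Z$ is a $d$-bisimulation, every $c$-successor on either side occurs in such a pair. The updates leave $W$ and $W'$ unchanged. So the union of the countably many witnesses for these pairs is a witness.

*Case 2: $s_i$ is at position $m$ of a ray.* Advancing component $i$ on both sides gives a matching pair with the same $W$ and $W'$. Let $E$ be its witness. Then the set of those $w\in E$ for which $w_i$ is a word with $w_i(m)=c$ is a witness.

*Case 3: $s_i=v$ and $s'_i=v'$ are marked.* For $c\ne a$ the empty set is a witness. For $c=a$ we must compare
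$$\bigvee_jf(\bar s_j)\quad\text{with}\quad\bigvee_{j'}f'(\bar s'_{j'}),\qquad\text{where }\bar s_j=\bar s[i\mapsto(v,j,0)],\quad\bar s'_{j'}=\bar s'[i\mapsto(v',j',0)].$$
Call $j$ *used* if some component of $\bar s$ lies on the ray $(v,j)$, and similarly for $j'$. We find one witness for the used indices and one for the others, and take their union.

Suppose $s_l$ lies on $(v,j)$. Since $Z$ preserves equality of marked components, $s'_l$ lies on some ray $(v',j')$. The converse holds as well, so matching yields a bijection $j\leftrightarrow j'$ between the used indices. The tuples $\bar s_j,\bar s'_{j'}$ match, and on both sides the new vector of words is obtained by copying entry $l$ to entry $i$. If $E$ is their witness, then $\{w:w[i\mapsto w_l]\in E\}$ accounts for $j$ and $j'$. We take the union over these finitely many pairs.

If $j,j'$ are any unused indices, then $\bar s_j$ and $\bar s'_{j'}$ match. Fix one such pair $j_0,j'_0$, with witness $E$. For any unused $j$, a witness for $j,j'_0$ describes the same event $f'(\bar s'_{j'_0})$ as $E$. It therefore agrees with $E$ up to a null set, and so
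$$f(\bar s_j)=\big[\,W(\bar s)[i\mapsto x_{v,j}]\in E\,\big]\qquad\text{for every unused }j .$$
By symmetry, the same $E$ describes $f'(\bar s'_{j'})$ for every unused $j'$.

Let $\theta(w)$ be the probability that $w[i\mapsto y]\in E$ for a random word $y$. This is a Borel function of $w$. The words $x_{v,j}$ with $j$ unused are infinitely many, and they are independent of each other and of $W(\bar s)$. Given $W(\bar s)=w$, the displayed events are thus independent, each with probability $\theta(w)$. Almost surely, one of them occurs if and only if $\theta(w)>0$. The same holds on the other side. Hence $\{w:\theta(w)>0\}$ is a witness for the unused indices.

Corollary 2 now gives $[\![\Phi]\!]^B\mathrel R[\![\Phi]\!]^{B'}$. The tuples $\bar u,\bar u'$ match, and $W(\bar u)=W'(\bar u')=(*,\dots,*)$ is constant. So the two values at these tuples are both 0 or both 1. Lemma 6 completes the proof. ∎

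**Example 8.** Let $\mathcal G$ consist of two marked states $v,w$. Exchanging them gives a $d$-bisimulation for every $d$. Almost surely, $v$ and $w$ are not bisimilar in $\mathcal G^x$, yet $(v,w,\dots,w)$ and $(w,v,\dots,v)$ satisfy the same formulas. So no formula linearly orders the bisimulation classes of every countable LTS. On finite LTS such an order is definable, and it is the basis of the capturing theorems [12, 9, 2].

## 6 Lower Bounds

### 6.1 Branching Time Needs Two Dimensions

**Theorem 9.** *No reflexive relation contained in the simulation preorder is definable in HFL on countable LTS. In particular, this applies to bisimilarity and to simulation, completed simulation, ready simulation and 2-nested simulation equivalence.*

*Proof.* Let $\mathcal G$ be $\mathsf l.v+\mathsf r.v$ and let $\mathcal G'$ be $\mathsf l.v_1+\mathsf r.v_2$, where $v,v_1,v_2$ are marked and $v_1\ne v_2$. Relating the two roots, and relating $v$ to both $v_1$ and $v_2$, gives a 1-bisimulation.

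A defining formula holds at the root of every $\mathcal G^x$, by reflexivity. By Theorem 7 it almost surely holds at the root of $\mathcal G'^{x'}$. But for typical $x'$, no $a$-successor of $v_2$ has all prefixes of $x'_{v_1,0}$ as traces. So $v_2$ does not simulate $v_1$, a contradiction. ∎

### 6.2 Every Dimension Is Needed

Let $\Gamma$ be a countable bipartite graph with sides $U$ and $V$. Given disjoint finite sets $A^+,A^-$ on one side, a vertex on the other side *realises* $(A^+,A^-)$ if it is adjacent to all of $A^+$ and to none of $A^-$. Call $\Gamma$ *$k$-generic* if

- **(V)** every pair in $U$ with $|A^+\cup A^-|\le k$ and $|A^-|<k$ is realised by infinitely many vertices of $V$;
- **(U)** every pair in $V$ with $|A^+\cup A^-|<k$ is realised by infinitely many vertices of $U$.

We use three $k$-generic graphs.

- $\Gamma_0$ is the countable random bipartite graph, in which every pair is realised infinitely often. No $k$ vertices of $U$ have neighbourhoods covering $V$, and any $k$ vertices of $V$ have a common neighbour.
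- $\Gamma_1$ arises from $\Gamma_0$ by fixing distinct $u_1,\dots,u_k\in U$ and deleting the vertices of $V$ adjacent to none of them. These $k$ vertices now cover $V$. Condition (U) is inherited. For (V), some $u_i$ lies outside $A^-$, and we add it to $A^+$ before realising the pair in $\Gamma_0$.
- $\Gamma_2$ arises from $\Gamma_0$ by fixing distinct $v_1,\dots,v_k\in V$ and deleting their common neighbours. Condition (V) is inherited. For (U), some $v_i$ lies outside $A^+$, and we add it to $A^-$.

The marked LTS $\mathcal G_\Gamma$ has the states $U\cup V$ and four more states $s_0,P,Q,u_*$. Its marked states are those of $V$. For $u\in U$ and $v\in V$, its transitions are
$$s_0\xrightarrow{\mathsf l}P,\quad s_0\xrightarrow{\mathsf r}Q,\quad P\xrightarrow{a}u_*,\quad P\xrightarrow{a}u,\quad Q\xrightarrow{a}u,\quad u_*\xrightarrow{b}v,$$
together with $u\xrightarrow{b}v$ whenever $u$ and $v$ are adjacent.

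**Lemma 10.** *If $\Gamma$ and $\Gamma'$ are $k$-generic, then some $k$-bisimulation between $\mathcal G_\Gamma$ and $\mathcal G_{\Gamma'}$ relates the two tuples $(s_0,\dots,s_0)$.*

*Proof.* Relate two $k$-tuples if they agree on the sort of each component (one of $s_0,P,Q,u_*,U,V$), on the equalities between components, and on the adjacencies between components. Only moves into $U$ or $V$ need an argument.

If the target already occurs in the tuple, answer with the corresponding component of the other tuple. This is a legal move because adjacency is preserved. Otherwise we need a new vertex with the same adjacencies to the old tuple.

A move into $U$ starts at $P$ or $Q$. So fewer than $k$ components lie in $V$, and (U) applies. A move into $V$ starts at $u_*$ or at a neighbour of the target. So fewer than $k$ components in $U$ are non-adjacent to the target, and (V) applies. In the second of these two cases the starting vertex belongs to $A^+$, so the answer is again a legal move. ∎

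**Theorem 11.** *Let $k\ge1$. On countable LTS, no formula of dimension $k$ and any order defines $k$-pebble simulation, mutual $k$-pebble simulation, or $k$-fold possible-futures equivalence.*

*Proof.* By Lemma 10 and Theorem 7, a formula of dimension $k$ has the same almost sure truth value at $s_0$ for all three graphs. We show that the relations do not. Let $\Gamma$ be $k$-generic and let $x$ be typical.

*Pebble simulation.* We always have $Q\preceq_kP$, because $P$ has every transition of $Q$. We claim that $P\preceq_kQ$ holds in $\mathcal G_\Gamma^x$ if and only if at most $k$ vertices of $U$ cover $V$.

Given a cover $M$, answer the move to $u_*$ by $M$, and the next move to $v$ by $\{v\}$. A move from $P$ to $u\in U$ is answered by $\{u\}$.

Conversely, suppose that the move to $u_*$ is answered by a set $M$ that does not cover some $v$. Continue with the moves to $v$ and to $(v,0,0)$. The answer consists of at most $k$ starting points of rays whose bases differ from $v$. A long enough prefix of $x_{v,0}$ is a trace of none of them, so the simulation fails.

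Thus both versions of $k$-pebble simulation hold for $\Gamma_1$ and fail for $\Gamma_0$.

*Possible futures.* We claim that $P$ and $Q$ have the same $k$-fold futures if and only if any $k$ vertices of $V$ have a common neighbour.

By typicality, all $v\in V$ have the same traces. Every $u\in U$ has a neighbour by (V), so $T(u)=T(u_*)$ and $T(P)=T(Q)$. Hence every $k$-fold future of $Q$ is one of $P$. The paths witnessing a $k$-fold future of $P$ visit at most $k$ vertices of $V$. If these have a common neighbour $u$, replace $P$ by $Q$ and $u_*$ by $u$ in the paths. This shows that $Q$ has the same $k$-fold future.

Now let $v_1,\dots,v_k$ have no common neighbour, and let $L_i$ be the set of prefixes of $x_{v_i,0}$. Through $u_*$, the process $P$ has the $k$-fold future $(a,(ba,L_1),\dots,(ba,L_k))$. Since the words are pairwise distinct, $Q$ could have it only through a common neighbour of $v_1,\dots,v_k$.

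Thus the equivalence holds for $\Gamma_0$ and fails for $\Gamma_2$. ∎

Write $\mathrm{PHFL}^o_d\le\mathrm{PHFL}^{o'}_{d'}$ if, over every finite set of actions, each formula of the first fragment agrees with some formula of the second at all states of all countable LTS.

**Corollary 12.** *We have $\mathrm{PHFL}^o_d\le\mathrm{PHFL}^{o'}_{d'}$ if and only if $o\le o'$ and $d\le d'$. The same holds for the logic without substitution.*

*Proof.* For the "if" direction, a formula of dimension $d$ can be read in dimension $d'\ge d$. Apply Corollary 2 to the pairs $(X,X\times S^{d'-d})$.

Let $d>d'=k$. Consider the following formula, which has order 0 and dimension $k+1$ and uses no substitution:
$$\langle\mathsf l\rangle_{k+1}\langle\mathsf r\rangle_1\cdots\langle\mathsf r\rangle_k\ [a]_{k+1}\langle a\rangle_1\cdots\langle a\rangle_k\ [b]_{k+1}\bigvee_{i\le k}\langle b\rangle_i\,\mathsf{eq}_{i,k+1}.$$
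For $k$-generic $\Gamma$ and typical $x$, it holds at $s_0$ exactly if at most $k$ vertices of $U$ cover $V$. So it separates $\Gamma_1$ from $\Gamma_0$, which no formula of dimension $k$ does.

The case $o>o'$ follows from known results on finite LTS. Some fixed HFL formula of order $o$ has an $o$-EXPTIME-hard model checking problem [1], where propositions can be encoded by self-loops. Every fixed formula of $\mathrm{PHFL}^{o'}_{d'}$ can be checked in $o'$-EXPTIME. This is [2, Thm. 8] for $o'\ge1$, and [12] for $o'=0$, where it means polynomial time. The time hierarchy theorem separates the two classes. ∎

### 6.3 Equivalences Without a Defining Formula

Countable frames also bound the logic as a whole. Identify an LTS on the state set $\mathbb N$ with a point of Cantor space. A set is $\boldsymbol\Sigma^1_2$ if it is a projection of a co-analytic set, and $\boldsymbol\Pi^1_2$ if its complement is $\boldsymbol\Sigma^1_2$.

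**Lemma 13.** *For every $d$ and every $\Phi\in\mathrm{PHFL}_d$, the set of LTS on $\mathbb N$ in which state 0 satisfies $\Phi$ is $\boldsymbol\Sigma^1_2$.*

*Proof.* State 0 satisfies $\Phi$ if and only if there are a countable frame and a function $h:D_{\mathsf{Pr}}\to2^{\mathbb N^d}$ with faithful graph such that $(0,\dots,0)\in h(|\Phi|)$. One direction is Lemma 1. The other is Lemma 3 for the algebra $2^{\mathbb N^d}$, with $h$ the inclusion map.

The frame and $h$ can be coded by one real. The requirement that $O$ be well-ordered is co-analytic. All other requirements quantify over countable sets only, so they are Borel. ∎

At order 0, a bound of this kind is classical [11]. The reduction below follows the usual proof that inclusion of infinite behaviours is $\Pi^1_2$-hard; compare [14].

**Theorem 14.** *On countable LTS, neither possible-worlds equivalence nor infinite-trace equivalence is definable in any order and dimension.*

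*Proof.* We use three standard facts [6, Sects. 25 and 37]. The class $\boldsymbol\Sigma^1_2$ is closed under continuous preimages. Some $\boldsymbol\Pi^1_2$ set $A\subseteq\{0,1\}^\omega$ is not $\boldsymbol\Sigma^1_2$. For this set there is a tree $C$ of triples of equally long finite sequences such that
$$z\in A\iff\forall y\in\{a,b\}^\omega\ \exists f\in\mathbb N^\omega\ \forall n\ \ (z{\restriction}n,\,y{\restriction}n,\,f{\restriction}n)\in C .$$

Build a process $Q_z$ as follows. Its main states are the pairs $(y,f)\in\{a,b\}^n\times\mathbb N^n$ for $n\ge0$, and its root is $(\varepsilon,\varepsilon)$. Whenever $(z{\restriction}(n+1),yc,fm)\in C$, add a path
$$(y,f)\xrightarrow{a}\bullet\xrightarrow{c}(yc,fm)$$
through a private intermediate state. Also add, for each word in $(a\{a,b\})^+$, a private path from the root that spells this word and ends in a deadlock. Let $P$ be the result of the same construction for the tree of all triples.

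The two processes have the same finite traces and the same completed traces. The infinite traces of $P$ are all words $a\,y(0)\,a\,y(1)\cdots$. Such a word is an infinite trace of $Q_z$ exactly if some $f$ as above exists for $y$. So $P$ and $Q_z$ are infinite-trace equivalent if and only if $z\in A$.

Every state of these processes enables at most one action. A possible world of such a process therefore unfolds to a single path. That path is ready-simulated by the process exactly if its label is a completed or infinite trace of the process. So $P$ and $Q_z$ are also possible-worlds equivalent if and only if $z\in A$.

All the systems $\mathsf l.P+\mathsf r.Q_z$ can be placed on one fixed countable state set, and each transition depends on finitely many letters of $z$. The construction is thus continuous in $z$. By Lemma 13, a defining formula for either equivalence would make $A$ a $\boldsymbol\Sigma^1_2$ set, a contradiction. ∎

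## 7 Conclusion and Further Work

On countable systems, order and dimension are independent resources, so both ingredients of the logic of [10] are needed. Dimension also divides the spectrum. Decorated traces can be compared with one component. Simulations and possible futures need two, and their $k$-fold variants need $k+1$. Possible worlds and infinite traces lie outside the logic. On finitely branching systems, by contrast, HFL is as expressive as the whole logic.

Our method does not settle the order-0 hierarchy on finite systems. In particular, we do not know whether $k$-pebble simulation is definable there in $\mathrm{PHFL}^0_k$ for some $k\ge2$. Nor do we know whether the two additional orders in Theorem 5 are both necessary on infinite, finitely branching systems. Finally, our counterexamples are random, and it would be interesting to know which of the lower bounds survive on computable systems.

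## A Definitions of the Standard Equivalences

We follow [5, 10]. Let $I(P)$ be the set of actions enabled at $P$.

**Decorated traces.** For $A\subseteq\mathit{Act}$, put
$$\mathsf{fail}(A)=\bigwedge_{c\in A}[c]\bot,\qquad\mathsf{ready}(A)=\mathsf{fail}(\mathit{Act}\setminus A)\wedge\bigwedge_{c\in A}\langle c\rangle\top .$$
Two processes are equivalent if they agree on all formulas $\Psi_1(\cdots\Psi_n(\Phi)\cdots)$ with $n\ge0$, $\Psi_j\in\mathsf{Mod}$ and $\Phi\in\mathsf{Pred}$. The set $\mathsf{Mod}$ always contains $\langle c\rangle X$ for every $c\in\mathit{Act}$. In the table, $A$ ranges over all subsets of $\mathit{Act}$.

| equivalence | further members of $\mathsf{Mod}$ | $\mathsf{Pred}$ |
|---|---|---|
| trace | none | $\top$ |
| completed trace | none | $\top,\ \mathsf{fail}(\mathit{Act})$ |
| failures | none | $\mathsf{fail}(A)$ |
| readiness | none | $\mathsf{ready}(A)$ |
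| failure trace | $X\wedge\mathsf{fail}(A)$ | $\top$ |
| ready trace | $X\wedge\mathsf{ready}(A)$ | $\top$ |

**Simulations.** A relation $\mathcal R$ is a *simulation* if $P\mathrel{\mathcal R}Q$ and $P\xrightarrow{c}P'$ imply $P'\mathrel{\mathcal R}Q'$ for some $Q\xrightarrow{c}Q'$. It is *completed* if related states agree on whether $I$ is empty, and *ready* if they have the same $I$. It is *2-nested* if its converse is contained in a simulation. The corresponding equivalences require such a relation in each direction. Two processes are *bisimilar* if a symmetric simulation relates them.

**Infinite traces.** An infinite trace of $P$ is the label of an infinite path from $P$. Two processes are *infinite-trace equivalent* if they have the same finite and the same infinite traces.

**Possible worlds.** A process is *deterministic* if each of its reachable states has at most one $c$-successor for each $c$. A *possible world* of $P$ is a deterministic process $W$ such that $W\mathrel{\mathcal R}P$ for some ready simulation $\mathcal R$. Two processes are *possible-worlds equivalent* if they have the same possible worlds.
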